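\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\begin{document}
\begin{center}
\Large Partition Functions And Nash Equilibria\\ Of Hierarchical Games With Loops\\ At Large Branching Number
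\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\begin{abstract}
Kraus and Lentner asked for the partition function and the phase transitions of their hierarchy of voting agents when the ownership graph has directed loops. We prove a variational formula for the partition function at every temperature, in the limit of many owners per agent, when total holdings are bounded and there are few cycles of length four.

The result differs sharply from the Ising model. On regular graphs of this kind with mutual ownership, such as tori of growing dimension, the agents have no spontaneous order in the limit. In a field they select the \emph{unstable} solution of the mean field equation when there is one, and so act against their instructions until the field reaches a threshold. We prove this selection under an explicit condition that covers all fields at inverse temperature $\beta\le 11$ and weak fields at every $\beta$, and without that condition on strong expanders. In a prisoner's dilemma, increasing mutual dependency can then end cooperation by a jump.
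\end{abstract}

\tableofcontents

\section{Introduction}

In the hierarchical games of Kraus and Lentner \cite{KL}, a few deciding players send instructions through a network of companies, each of which takes a noisy majority vote among its owners. Kraus and Lentner relate treelike networks to the Ising model and find that dependency can force cooperation. Companies may also own each other, and then the voting never terminates. For this case \cite{KL} weights an outcome by the product of the single voting probabilities and divides by a partition function $Z$. The third open question of \cite{KL} observes that $Z$ is not an Ising partition function. It asks for an explanation, for $Z$ itself and for the phase transitions, in particular at large dimension or branching number.\\

We answer this part of the question. On a regular graph with couplings of total strength $\beta$ per agent and a field $h$, the mean field equation is
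\begin{equation}\label{mf}
x=\tanh(\beta x+h).
\end{equation}
For $h\neq0$ the Ising model in large dimension chooses the solution with the sign of $h$, see \cite{KS,BM}. In the hierarchy, every solution of \eqref{mf} has mean field free energy zero, and so does every spatially inhomogeneous solution. With $N$ agents and $d$ owners per agent, the choice is made by a term of order $N/d$. The general error bounds for the mean field approximation \cite{BM,JKM,Eldan,Augeri} do not identify such a term. For instance, the bound of \cite{Augeri} for the Ising model has order $N/\sqrt d$.\\

In section 2 we fix the model. In section 3 we determine $\log Z$ with an error $o(N/d)$ (theorem \ref{main}). The weights and fields may be inhomogeneous and asymmetric, and the temperature is arbitrary. We need bounded total holdings, many owners per agent and few cycles of length four. The deciding term comes from the pairs of agents that own each other, and it is largest when the agents are undecided.\\

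In section 4 we solve the resulting variational problem on regular graphs with mutual ownership (theorem \ref{regular}). Under condition \eqref{star} on $(\beta,h)$, or under a spectral condition on the graph, the hierarchy selects the solution of \eqref{mf} of \emph{smallest} modulus. If there are three solutions, this is the unstable one, and its sign is opposite to that of $h$. The magnetization jumps where this solution disappears. These results concern the limit $d\to\infty$, with no upper bound on $N$. On expanders the transition is already present at a large fixed $d$. In section 5 we deduce a phase transition of the prisoner's dilemma from cooperation to defection.\\

The weight of an outcome is Besag's pseudo-likelihood \cite{Besag}, and $Z$ is an expected number of fixed points of a random threshold network. It is known in physics that symmetric couplings create many fixed points \cite{TE,GRY}. For sparse random networks with one-way links, Marcus, Turner, Bunin and Derrida \cite{MTBD} express the first two moments of this number through the mean field map and find them bounded away from transitions. Our loop term is an analogue of the Onsager correction of \cite{TAP,Plefka}. Conditioning on cells of low complexity and then using a transport inequality follows Austin \cite{Austin}, after \cite{CD}, and the removal of large eigenvalues follows \cite{BM}. The sharp constant comes from a comparison with a hierarchy without loops.

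\section{Definition Of The Hierarchy With Loops}

\subsection{Votes And Partition Function}

Let $f_{uv}$ be the share of agent $v$ held by $u$. We use the voting rule of \cite{KL} in its $\tanh$ form: the vote $\tau_v\in\{\pm1\}$ has mean $\tanh(\beta_0\sum_u f_{uv}\tau_u)$, where $\beta_0>0$ is determined by the free float. We put $J_{vu}=\beta_0f_{uv}$ for agents $u,v$, and collect the fixed instructions of the deciding players in a field $h_v$.

\begin{definition}[Hierarchy With Loops]
Let $J$ be an $N\times N$ matrix with nonnegative entries and zero diagonal, and let $h\in\R^N$. For $\tau\in\{\pm1\}^N$ put
$$w(\tau)=\prod_{v}\frac{\exp\big(\tau_v(J\tau+h)_v\big)}{2\cosh\big((J\tau+h)_v\big)},\qquad Z=\sum_\tau w(\tau),\qquad \PP(\tau)=\frac{w(\tau)}{Z}.$$
\end{definition}

If each agent draws the vote of its free float once, then $w(\tau)$ is the probability that $\tau$ reproduces itself. So $Z$ is the expected number of self-consistent outcomes. Without directed loops, $Z=1$.

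\subsection{Dispersed Ownership}

We write $|x|$ for the Euclidean norm and $\|T\|$ for the operator norm. The Schatten norms are given by $\|T\|_2^2=\tr TT^\top$ and $\|T\|_4^4=\tr (TT^\top)^2$. Functions of vectors are applied entrywise, and $\bar x=\frac1N\sum_v x_v$.

\begin{definition}[Dispersed Hierarchies]
A sequence of hierarchies is \emph{dispersed} if the row sums and column sums of $J$ and the numbers $|h_v|$ are uniformly bounded, and if $S:=\|J\|_2^2>0$ satisfies
$$S=o(N),\qquad \|J\|_4^4\,\log(N/S)=o(S).$$
\end{definition}

The ratio $N/S$ plays the role of the branching number. All asymptotic notation refers to the sequence.

\begin{example}[Mutual Ownership]\label{mutual}
Let $F$ be the adjacency matrix of a simple undirected $d$-regular graph, divided by $d$. Let $J=\beta F$ with $\beta>0$ fixed, and let all $h_v$ equal a fixed number $h$. Then $S=\beta^2N/d$. If $W_4$ counts the closed walks of length four, the sequence is dispersed exactly when
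\begin{equation}\label{walks}
d\to\infty,\qquad W_4=o(Nd^3/\log d).
\end{equation}
Since $W_4\ge d^4$, this implies $S\to\infty$. If distinct vertices have at most two common neighbours, then $W_4\le3Nd^2$. So \eqref{walks} covers the tori $(\Z/\ell\Z)^{d/2}$ with arbitrary $\ell\geq3$, the hypercubes, and all regular graphs of girth at least five, as $d\to\infty$.
\end{example}

\section{The Partition Function Of A Dispersed Hierarchy}

For $m\in[-1,1]^N$ let $\mu_m$ be the product measure on $\{\pm1\}^N$ with mean $m$. Let $\KL$ denote relative entropy, and put
$$\hat m=\tanh(Jm+h),\qquad a=1-m^2.$$

\begin{definition}[Free Energy]
We set $\FF(m)=R(m)-I(m)$, where
$$R(m)=\frac12\sum_{u,v}J_{uv}J_{vu}\,a_ua_v,\qquad I(m)=\KL(\mu_m\,\|\,\mu_{\hat m}).$$
\end{definition}

Clearly $0\le R\le S/2$. By Brouwer's theorem $m=\hat m$ has a solution. Together with Pinsker's inequality this gives
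\begin{equation}\label{basic}
0\le\max\FF\le S/2,\qquad |m-\hat m|^2\le 2I(m).
\end{equation}

\begin{theorem}\label{main}
For every dispersed sequence of hierarchies,
$$\log Z=\max_{m\in[-1,1]^N}\FF(m)+o(S).$$
Moreover, fix $\eta>0$. Eventually along the sequence, with probability at least $1-e^{-\eta S/2}$ the outcome $\tau$ admits an $m$ such that
$$\FF(m)\ge\max\FF-\eta S\qquad\text{and}\qquad|J\tau-Jm|^2\le\eta N.$$
\end{theorem}

The proof occupies the next three subsections.

\subsection{Preparations}

Let $L$ be the strictly lower triangular part of $J+J^\top$. It describes the hierarchy without loops in which every holding has been turned to point from the smaller to the larger index. We have $\langle x,Jx\rangle=\langle x,Lx\rangle$ for all $x$. Since the entries are nonnegative, $\|L\|_k\le2\|J\|_k$ for $k=2,4$. The bounds on row and column sums give $\|J\|,\|L\|=O(1)$. Choose $\delta\to0$ so slowly that
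\begin{equation}\label{delta}
\|J\|_4^4\,\log(N/S)=o(\delta^6S).
\end{equation}

For $x\in[-1,1]$ let $\psi_x(z)=\log(\cosh z+x\sinh z)-xz$. This is the logarithmic Laplace transform of a spin of mean $x$ after centering. It satisfies
$$\psi_x(0)=\psi_x'(0)=0,\qquad\psi_x''(0)=1-x^2,\qquad0\le\psi_x''\le1,\qquad|\psi_x'''|\le1,$$
and therefore $(\psi_x')^2\le2\psi_x$. For vectors put $G_x(z)=\sum_v\psi_{x_v}(z_v)$. Then $G_x$ is convex and $|\nabla G_x|^2\le2G_x$, so $\sqrt{G_x}$ is $1$-Lipschitz.

Given $m$, write $\xi=\tau-m$. Inserting $J\tau+h=(Jm+h)+J\xi$ into the definition of $w$ gives the exact identity
\begin{equation}\label{identity}
\log w(\tau)=\log\mu_{\hat m}(\tau)+\langle m-\hat m,J\xi\rangle+\langle\xi,L\xi\rangle-G_{\hat m}(J\xi).
\end{equation}

For a matrix $T$ and $b,c\in[0,1]^N$ put $\Theta_T(b,c)=\sum_{v,u}b_vT_{vu}^2c_u$. Expanding the squares in $\Theta_L$ shows
\begin{equation}\label{difference}
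\tfrac12\Theta_L(a,a)-\tfrac12\Theta_J(a,a)=R(m).
\end{equation}
The diagonals of $TT^\top$ and $T^\top T$ have Euclidean norm at most $\|T\|_4^2$. Hence
\begin{equation}\label{replace}
|\Theta_T(b,c)-\Theta_T(b',c')|\le\big(|b-b'|+|c-c'|\big)\|T\|_4^2.
\end{equation}

\begin{lemma}[Moments]\label{moments}
Let $T=J$ or $T=tL$ with $1\le t\le2$. Let $\zeta_1,\dots,\zeta_N$ be martingale differences with $|\zeta_u|\le2$ and $c_u:=\E\zeta_u^2\le1$. Then $\sum_v\E|(T\zeta)_v|^k=O(\delta S)$ for $k=3,4$, and uniformly in $x\in[-1,1]^N$,
$$\E\, G_x(T\zeta)=\tfrac12\Theta_T(1-x^2,c)+O(\delta S).$$
\end{lemma}
\begin{proof}
Let $s_v^2=\sum_uT_{vu}^2$. The Azuma--Hoeffding inequality gives $\E|(T\zeta)_v|^k=O(s_v^k)$. We have $\sum s_v^4\le\|T\|_4^4$ and $\sum s_v^3\le\|T\|_2\|T\|_4^2$, and both are $O(\delta S)$ by \eqref{delta}. The last claim follows from Taylor's formula and $\E(T\zeta)_v^2=\sum_uT_{vu}^2c_u$.
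\end{proof}

We use Marton's transport inequality \cite{Marton}, in the form of \cite[Theorem 1]{Samson}. Let $\mu$ be a product measure, $\nu$ a probability measure and $K=\KL(\nu\|\mu)$. Assign the laws $\mu,\nu$ to $X,Y$ in either order. Then there is a coupling with
$$\E\sum_v\Pr(X_v\ne Y_v\mid X)^2\le2K.$$
On $\{\pm1\}^N$ this implies $\E|X-\E[Y|X]|^2\le8K$.

\begin{lemma}[Change Of Measure]\label{transport}
For such $\mu,\nu$ on $\{\pm1\}^N$, any matrix $T$ and any $x,m\in[-1,1]^N$,
$$\Big|\sqrt{\E_\nu G_x(T\xi)}-\sqrt{\E_\mu G_x(T\xi)}\Big|\le4\|T\|\sqrt K.$$
\end{lemma}
\begin{proof}
The function $\Phi(\tau)=G_x(T(\tau-m))$ is convex with $|\nabla\Phi|^2\le2\|T\|^2\Phi$. In either order of the two laws,
$$\E\Phi(X)-\E\Phi(Y)\le\E\big\langle\nabla\Phi(X),X-\E[Y|X]\big\rangle\le4\|T\|\sqrt{K\,\E\Phi(X)}.$$
Choose the order in which the left side is nonnegative. If it is positive, divide by $\sqrt{\E\Phi(X)}+\sqrt{\E\Phi(Y)}$.
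\end{proof}

\subsection{The Upper Bound}

For $T\in\{J,L\}$ split the singular value decomposition as $T=T'+T''$, where $T'$ contains the singular values that are at most $\delta$. Then $T''$ has rank $r\le\delta^{-4}\|T\|_4^4$, and $\|T''\|_2^2\le\delta^{-2}\|T\|_4^4=O(\delta^2S)$.

The vectors $T''\tau$ lie in an $r$-dimensional ball of radius $O(\sqrt N)$. This ball can be cut into at most $(C\delta^{-1}\sqrt{N/S})^r$ sets of diameter at most $\delta\sqrt S$. By \eqref{delta} their number is $e^{o(S)}$. Doing this for both matrices partitions $\{\pm1\}^N$ into $e^{o(S)}$ \emph{cells}.

Fix a nonempty cell $\CC$ and put $Z_\CC=\sum_{\tau\in\CC}w(\tau)$. Let $\nu$ be $\PP$ conditioned on $\CC$, let $m$ be its mean, and put $\mu=\mu_m$, $K=\KL(\nu\|\mu)$ and $I=I(m)$. As $m$ lies in the convex hull of $\CC$,
\begin{equation}\label{cell}
|J''\xi|,\ |L''\xi|\le\delta\sqrt S\qquad\text{on }\CC.
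\end{equation}

\begin{lemma}\label{compare}
Let $T=J$ or $T=tL$ with $1\le t\le2$. Uniformly in the cell and in $x$,
$$\E_\nu G_x(T\xi)=\tfrac12\Theta_T(1-x^2,a)+O\big(\delta(K+S)\big).$$
\end{lemma}
\begin{proof}
For $T=tL$ use the splitting $tL'+tL''$. Consider the square roots of
$$\E_\nu G_x(T\xi),\qquad\E_\nu G_x(T'\xi),\qquad\E_\mu G_x(T'\xi),\qquad\E_\mu G_x(T\xi).$$
The first two differ by $O(\delta\sqrt S)$, by \eqref{cell} and the Lipschitz property of $\sqrt{G_x}$. The middle two differ by $O(\delta\sqrt K)$, by lemma \ref{transport}. The last two differ by at most $(\E_\mu|T''\xi|^2)^{1/2}\le\|T''\|_2=O(\delta\sqrt S)$. By lemma \ref{moments}, the fourth expectation is $\frac12\Theta_T(1-x^2,a)+O(\delta S)$, which is $O(S)$. Squaring gives the claim.
\end{proof}

Since $\nu$ has mean $m$, we have $\KL(\nu\|\mu_{\hat m})=K+I$. Averaging $\log Z_\CC=\log w(\tau)-\log\nu(\tau)$ and using \eqref{identity} gives
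\begin{equation}\label{exact}
\log Z_\CC=-I-K+\E_\nu\langle\xi,L\xi\rangle-\E_\nu G_{\hat m}(J\xi).
\end{equation}
Put $t=1+\sqrt\delta$. The entry $(L\xi)_v$ depends only on spins of smaller index. Summing out the spins in decreasing order therefore yields
$$\E_\mu\exp\big(\langle\xi,tL\xi\rangle-G_m(tL\xi)\big)=1.$$
This is the fact that a hierarchy without loops has partition function one. The entropy inequality $\E_\nu\Phi\le K+\log\E_\mu e^\Phi$ and lemma \ref{compare} now give
$$\E_\nu\langle\xi,L\xi\rangle\le\frac{K+\E_\nu G_m(tL\xi)}t=\frac Kt+\frac t2\Theta_L(a,a)+O\big(\delta(K+S)\big).$$
By lemma \ref{compare}, \eqref{replace} and \eqref{basic},
$$\E_\nu G_{\hat m}(J\xi)=\tfrac12\Theta_J(a,a)+O\big(\delta(K+S+I)\big).$$
We insert both into \eqref{exact} and use \eqref{difference}:
$$\log Z_\CC\le R(m)-I-(1-1/t)K+O\big(\delta K+\delta I+\sqrt\delta\,S\big).$$
Eventually $1-1/t\ge\sqrt\delta/2$, so the total coefficient of $K$ is eventually negative. Using $R\le S/2$ we obtain, uniformly over the cells and for a constant $C$,
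\begin{equation}\label{upper}
\log Z_\CC\le(1-C\delta)\FF(m)+o(S).
\end{equation}
Summing over the $e^{o(S)}$ cells proves $\log Z\le\max\FF+o(S)$.

\subsection{The Lower Bound}

Now let $m$ maximize $\FF$. By \eqref{basic}, $I(m)\le S/2$. Direct differentiation gives
$$\frac{\partial I}{\partial m_v}=\artanh m_v-(Jm+h)_v-\sum_uJ_{uv}(m_u-\hat m_u).$$
Hence $\partial\FF/\partial m_v=-\artanh m_v+O(1)$, and the entries of the maximizer are bounded away from $\pm1$. So are those of $\hat m$. Therefore
\begin{equation}\label{close}
|m-\hat m|+|\artanh m-\artanh\hat m|=O(\sqrt S).
\end{equation}

We build a trial measure $\nu$ by drawing $\tau_1,\dots,\tau_N$ in order, along with martingale differences $\zeta_v$. Let $y_v$ be $(L\zeta)_v$ truncated to $[-\frac14,\frac14]$. It depends only on earlier spins. Given these, let $\tau_v$ have density $1+y_v\xi_v$ with respect to the spin of mean $m_v$. Then $\xi_v$ has conditional mean $e_v:=a_vy_v$, and we put $\zeta_v=\xi_v-e_v$. Lemma \ref{moments} applies to $\zeta$. In this subsection $\E=\E_\nu$.

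Let $A$ be the diagonal matrix with entries $a_v$, and write $e=AL\zeta+e'$. Since $|e'_v|\le4(L\zeta)_v^2$, lemma \ref{moments} gives $\E|e'|^2=o(S)$. For $T\in\{J,L\}$, H\"older's inequality for Schatten norms gives
$$\E|TAL\zeta|^2\le\|TAL\|_2^2\le\|T\|_4^2\|L\|_4^2=o(S).$$
Consequently
\begin{equation}\label{small}
\E|e|^2\le\E|L\zeta|^2=O(S),\qquad\E|Te|^2=o(S),\qquad|\E\xi|^2=|\E e'|^2=o(S).
\end{equation}
Also $\E\zeta_u^2=1-\E(m_u+e_u)^2$, so the vector of these variances is within $O(\sqrt S)$ of $a$. By \eqref{close}, so is $1-\hat m^2$. By \eqref{replace}, either may be replaced by $a$ inside $\Theta_T$ at a cost $o(S)$.

We now compute three terms. The chain rule and the expansion of $(1+z)\log(1+z)$ give
$$\KL(\nu\|\mu_m)=\sum_v\E\big[\tfrac12a_v(L\zeta)_v^2+O(|(L\zeta)_v|^3)\big]=\tfrac12\Theta_L(a,a)+o(S).$$
As $(L\xi)_v$ depends only on earlier spins, \eqref{small} gives
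$$\E\langle\xi,L\xi\rangle=\E\langle e,L\zeta+Le\rangle=\E\langle AL\zeta,L\zeta\rangle+o(S)=\Theta_L(a,a)+o(S).$$
The Lipschitz property of $\sqrt{G_{\hat m}}$, \eqref{small} and lemma \ref{moments} give
$$\E\,G_{\hat m}(J\xi)=\E\,G_{\hat m}(J\zeta)+o(S)=\tfrac12\Theta_J(a,a)+o(S).$$
Finally
$$\KL(\nu\|\mu_{\hat m})=\KL(\nu\|\mu_m)+I(m)+\langle\E\xi,\artanh m-\artanh\hat m\rangle.$$
The last term and $\langle m-\hat m,J\,\E\xi\rangle$ are $o(S)$, by \eqref{close} and \eqref{small}. Jensen's inequality, \eqref{identity} and \eqref{difference} yield
$$\log Z\ge\E\log\frac{w}{\nu}=-I(m)+\tfrac12\Theta_L(a,a)-\tfrac12\Theta_J(a,a)+o(S)=\FF(m)+o(S).$$
This proves the formula for $\log Z$.

By \eqref{upper}, the cells whose mean has $\FF<\max\FF-\eta S$ have total probability at most $e^{-\eta S+o(S)}$. On any cell with mean $m$, \eqref{cell} gives $|J\tau-Jm|\le2\delta\sqrt N+\delta\sqrt S$. This completes the proof of theorem \ref{main}.\qed

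\subsection{First Consequences}

A fixed positive proportion of mutual holdings at each agent, however small, removes spontaneous order in the limit.

\begin{corollary}
For a dispersed sequence with $h=0$ we have $\log Z=\frac12\tr J^2+o(S)$. If in addition $S\to\infty$ and $\sum_uJ_{uv}J_{vu}\ge cS/N$ for all $v$ and a fixed $c>0$, then $|J\tau|^2/N\to0$ in probability.
\end{corollary}
\begin{proof}
The vector $m=0$ maximizes $R$ and has $I=0$. Under the additional assumption, $1-a_ua_v\ge m_v^2$ gives $\FF(0)-\FF(m)\ge cS|m|^2/(2N)$. Apply theorem \ref{main} with $\eta$ arbitrarily small.
\end{proof}

\begin{remark}[Comparison With The Ising Model]
For symmetric $J$, the Ising model with the same single voting probabilities has the mean field functional $\frac12\langle m,Jm\rangle+\langle h,m\rangle+H(\mu_m)$, where $H$ is the entropy. It distinguishes between solutions of $m=\hat m$ at order $N$. In the hierarchy it is replaced by $-I(m)$, which vanishes on all of them. This is why the much smaller loop term $R$ can decide the phase.
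\end{remark}

\section{Solution For Mutual Ownership On Regular Graphs}

\subsection{Selection Of The Unstable Phase}

Equation \eqref{mf} has a unique solution if $\beta\le1$. For $\beta>1$ put
$$m_c=\sqrt{1-1/\beta},\qquad h_c=\beta m_c-\artanh m_c.$$
Then there are three solutions for $|h|<h_c$, two for $|h|=h_c$, and one for $|h|>h_c$.

\begin{definition}
Let $m_*=m_*(\beta,h)$ be the solution of \eqref{mf} of smallest modulus, and let $\chi=\beta(1-m_*^2)$ be the slope of the right side of \eqref{mf} at $m_*$.
\end{definition}

If there are three solutions, $m_*$ is the middle one and $\chi>1$, so it is unstable under repeated voting. As $h$ grows from $0$ to $h_c$, the value $m_*$ falls from $0$ to $-m_c$. It then jumps to a value greater than $m_c$. We shall use the condition
\begin{equation}\label{star}
\beta(\chi-1)\le\chi^2(\chi+1).\tag{$*$}
\end{equation}
It holds in each of the following cases.
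\begin{itemize}
\item $\beta\le11$, since $\chi^2(\chi+1)/(\chi-1)$ has minimum $(\frac{1+\sqrt5}2)^5>11$ on $\chi>1$.
\item $|m_*|\le0.9$, in particular for weak fields. Indeed \eqref{star} says that $1-m_*^2\ge\frac{\chi-1}{\chi(\chi+1)}$, and the right side is at most $3-2\sqrt2<0.19$.
\item $|h|$ is above $h_c$ or sufficiently close to it, since then $\chi\le1$ or $\chi$ is close to $1$.
\end{itemize}

\begin{theorem}\label{regular}
Consider example \ref{mutual} along a sequence of graphs satisfying \eqref{walks}. Suppose that \eqref{star} holds, or that all eigenvalues of $F$ except the largest one tend to zero uniformly. Then
$$\log Z=\Big(\frac{\chi^2}2+o(1)\Big)\frac Nd.$$
For every $\eta>0$ there is $c>0$ such that eventually
$$\PP\big(|F\tau-m_*\one|^2>\eta N\big)\le e^{-cN/d}.$$
In particular $\bar\tau\to m_*$ in probability.
\end{theorem}

We have to rule out inhomogeneous solutions of $m=\hat m$. The next lemma does this by looking at the values at the two ends of a random edge. Put $y(x)=(\artanh x-h)/\beta$.

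\begin{lemma}\label{pair}
Assume \eqref{star}. Let $X,Y$ be identically distributed with values in $(-1,1)$, and suppose $\E[Y|X]=y(X)$. Then
$$\E(1-X^2)(1-Y^2)\le(1-m_*^2)^2,$$
with equality only if $X=m_*$ almost surely.
\end{lemma}
\begin{proof}
The essential supremum $M$ of $X$ satisfies $M\le\tanh(\beta M+h)$, and the essential infimum satisfies the reverse inequality. So $X$ lies between the smallest solution $x_-$ and the largest solution $x_+$ of \eqref{mf}. This settles the case of a unique solution.

Otherwise assume $h\le0$, by symmetry. Within this proof write $b=m_*\ge0$, $a=1-b^2$ and $p=y'(b)=1/\chi\le1$. We have $x_-<-b$, and $y(x)>x$ on $(x_-,b)$. If $p=1$, then $x_+=b$. In that case $\E[y(X)-X]=0$ forces $X\in\{x_-,b\}$, and the claim follows.

Let $p<1$ and put $q=\frac{1+p}{1-p}$. We show that for $x\in[x_-,x_+]\setminus\{b\}$ and $y=y(x)$,
\begin{equation}\label{pointwise}
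(1-x^2)(1-y^2)<a^2+2abq\,(y-x).
\end{equation}
At $x=b$ the two sides agree. This proves the lemma, because $\E[1-Y^2|X]\le1-y(X)^2$ and $\E[y(X)-X]=0$. Note that $y\in[x_-,x_+]$.

\emph{Case $x<-b$.} Here $y\ge x$ and $1-x^2<a$. Also
$$0<1-y^2\le a+2b(y+b)\le a+2b(y-x).$$
Since $q\ge1$, \eqref{pointwise} follows.

For the other cases put $u=x-b$ and $t=(y-b)/u>0$. Expanding,
$$(1-x^2)(1-y^2)=a^2-2abu(1+t)-au^2(1+t^2)+tu^2(x+b)(y+b).$$
As $y-x=(t-1)u$, division by $tu^2$ turns \eqref{pointwise} into
\begin{equation}\label{reduced}
(x+b)(y+b)<a\Big(t+\frac1t\Big)+\frac{4ab}{1-p}\cdot\frac{1-p/t}{u}.
\end{equation}

\emph{Case $x>b$.} The number $t$ is the average of the convex function $y'(z)=pa/(1-z^2)$ over $[b,x]$. So $t\ge y'(b+u/2)$, which gives $1-p/t\ge bu/a$. The right side of \eqref{reduced} is therefore at least $2a+4b^2\ge(1+b)^2$, and this exceeds the left side.

\emph{Case $-b\le x<b$.} Put $\rho=\sqrt{(1-x^2)/a}\ge1$. From
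$$\artanh b-\artanh x\le\sinh(\artanh b-\artanh x)=\frac{|u|}{a\rho}$$
we get $t\le p/\rho$. Hence
$$a\Big(t+\frac1t\Big)>\frac{a\rho}p,\qquad\frac{1-p/t}u\ge\frac{\rho-1}{|u|}=\frac{x+b}{a(\rho+1)}.$$
The left side of \eqref{reduced} is at most $2b(x+b)$. So it suffices to show
$$2b(x+b)\,\frac{\rho-q}{\rho+1}\le\frac{a\rho}p.$$
This is clear if $\rho\le q$. Otherwise the left side is at most $4(\rho-q)/\rho\le\rho/q$. The remaining inequality $p/q\le a$ is exactly \eqref{star}.
\end{proof}

\begin{proof}[Proof of theorem \ref{regular}]
The constant vector $m_*\one$ has $I=0$ and $\FF=\chi^2N/(2d)$. We claim that along any subsequence,
\begin{equation}\label{stable}
\FF(m)\ge\FF(m_*\one)-o(S)\quad\text{implies}\quad|m-m_*\one|^2=o(N).
\end{equation}
For such $m$ we have $I(m)=O(S)$, so $|m-\hat m|^2=o(N)$. Let $(v,u)$ be a uniformly random oriented edge, and let $(X,Y)$ be a subsequential limit in law of $(m_v,m_u)$. Then $X$ and $Y$ have the same law, and $(\hat m_v,m_u)$ has the same limit. The values $\hat m_v$ stay in a compact subset of $(-1,1)$, and $\E[m_u|v]=(Fm)_v=y(\hat m_v)$. Testing against continuous functions of $\hat m_v$ shows $\E[Y|X]=y(X)$. Moreover
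$$\E(1-X^2)(1-Y^2)=\lim 2R(m)/S\ge(1-m_*^2)^2.$$
Under \eqref{star}, lemma \ref{pair} gives $X=m_*$. Under the spectral assumption $|Fm-\bar m\one|^2=o(N)$, so $X$ is a constant that solves \eqref{mf}. The last display again gives $X=m_*$. This proves \eqref{stable}.

For a maximizer $m$, \eqref{stable} gives $\FF(m)\le R(m)=R(m_*\one)+o(S)$. The formula for $\log Z$ follows from theorem \ref{main}. By \eqref{stable} and a diagonal argument, there is $0<\eta'\le\beta^2\eta/4$ such that eventually every $m$ with $\FF(m)\ge\max\FF-\eta'S$ satisfies $|m-m_*\one|^2\le\eta N/4$. Apply the second part of theorem \ref{main} with $\eta'$, and use $\|F\|=1$. Finally $\bar\tau$ is the average of $F\tau$, and $N/d\to\infty$.
\end{proof}

\subsection{A Phase Transition At Fixed Branching Number}

On expanders, a forbidden gap argument as in \cite{BC} shows that the jump does not depend on taking $d\to\infty$.

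\begin{corollary}\label{gap}
Let $\beta>1$ and $0<\eta<m_c$, and let $m_+$ be the positive solution of \eqref{mf} at $h=h_c$. There are $h_1<h_c<h_2$, $c>0$ and $d_0$ with the following property. Take $d\ge d_0$ and a $d$-regular graph on $N\ge d^2$ vertices whose adjacency eigenvalues, except the largest one, have modulus at most $3\sqrt d$. For each $h\in[h_1,h_2]$, with probability at least $1-e^{-cN/d}$,
$$|\bar\tau+m_c|\le\eta\qquad\text{or}\qquad|\bar\tau-m_+|\le\eta.$$
With the same bound, the first alternative holds at $h_1$ and the second at $h_2$.
\end{corollary}
\begin{proof}
Choose $h_1,h_2$ so close to $h_c$ that for $h\in[h_1,h_2]$ all solutions of \eqref{mf} are within $\eta/2$ of $\{-m_c,m_+\}$. If the claim fails, there are counterexamples with $d\to\infty$ and $c\to0$. They are dispersed, since $W_4\le d^4+9Nd^2\le10Nd^2$. Theorem \ref{regular} excludes a failure of the claims at $h_1$ and $h_2$.

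For general $h$, apply theorem \ref{main} with a small fixed $\eta'$. With probability at least $1-e^{-\eta'S/2}$ it provides an $m$ with $|\bar\tau-\bar m|\le\eta/4$ and $I(m)=O(S)$. As $|Fm-\bar m\one|^2\le9N/d$, \eqref{basic} gives $\bar m-\tanh(\beta\bar m+h)\to0$. So $\bar m$ is within $\eta/2+o(1)$ of $\{-m_c,m_+\}$, a contradiction.
\end{proof}

Thus for fixed $d\ge d_0$ and $N\to\infty$, the magnetization cannot converge in probability to a continuous function of $h$. Random $d$-regular graphs satisfy the hypothesis with probability tending to one \cite{Friedman}.

\section{Example: Prisoner's Dilemma}

Take a market of $N$ agents on graphs satisfying \eqref{walks}, two deciding players $\lambda_1,\lambda_2$ and two executive players $1,2$. Fix $f,g\in(0,1)$ and $1<\beta_0\le11$.
\begin{itemize}
\item Each agent is owned with share $f/d$ by each neighbour, and with share $(1-f)/2$ by each deciding player. So $f$ measures the mutual dependency.
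\item Executive player $i$ is owned with share $g$ by $\lambda_i$, and with share $(1-g)/N$ by each agent.
\end{itemize}
The rules are those of \cite{KL}. Each deciding player issues an instruction $\pm1$ for each executive player, and the hierarchy votes separately on the two moves $s_1,s_2$. Cooperation is $+1$, and the payoffs are $u_1=2s_2-s_1$ and $u_2=2s_1-s_2$. The payoff $u_i$ is divided by the Shapley value. Here the worth of a coalition is the change in the probability of $s_i=1$ when its members switch from $-1$ to $+1$, normalized so that the full coalition has worth one. With $m_*=m_*(\beta_0f,\beta_0(1-f))$ put
$$U=\tanh\big(\beta_0(g+(1-g)m_*)\big),\qquad V=\tanh(\beta_0g).$$

\begin{theorem}
In this setting suppose $|U|\notin\{0,V,3V\}$. Eventually the hierarchical game has a unique Nash equilibrium, and the equilibrium payoff of each deciding player converges to
$$\begin{cases}|U|&\text{if }|U|>3V\quad\text{(cooperation)},\\ -\min(|U|,V)&\text{if }|U|<3V\quad\text{(defection)}.\end{cases}$$
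For each $\beta_0\in(1,11]$ there is a nonempty open interval of shares $g$ for which this limit jumps from a positive to a negative value when $f$ increases through
$$f_c=\min_{0<x<1}\frac{1+\beta_0^{-1}\artanh x}{1+x}\in\big(\tfrac12,1\big).$$
\end{theorem}
\begin{proof}
The executive players own nothing, so summing over their moves leaves the law of the market unchanged. The market is example \ref{mutual} with $\beta=\beta_0f\le11$. The field is $\pm\beta_0(1-f)$ for unanimous instructions and $0$ otherwise.

Let $U_N$ be the mean of $s_i$ when both instructions are $+1$. Let $V_N$ be its mean when $\lambda_i$ says $+1$ and the other player says $-1$. Theorem \ref{regular} gives $U_N\to U$ and $V_N\to V$. By spin flip symmetry, if $\sigma$ is the instruction of $\lambda_i$ to $i$ and $\sigma'$ that of the other player, then
$$\E s_i=\tfrac12(U_N+V_N)\,\sigma+\tfrac12(U_N-V_N)\,\sigma'.$$
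With $r=V_N/U_N$, the Shapley values are $\frac{1+r}2$ for $\lambda_i$ and $\frac{1-r}2$ for the other player. So $\lambda_1$ receives
$$\tfrac12(1-3r)\,\E s_1+\tfrac12(1+3r)\,\E s_2,$$
and symmetrically for $\lambda_2$. This is linear in the four instructions, and eventually no coefficient vanishes. Hence both players have strictly dominant strategies. When these are played, both payoffs equal
$$\E s_1=\E s_2=\tfrac12|U_N+V_N|\sgn(1-3r)+\tfrac12|U_N-V_N|\sgn(1+3r),$$
which has the stated limit.

A number $-x<0$ solves \eqref{mf} exactly when $f$ equals the fraction that defines $f_c$. This fraction exceeds $\frac12$, starts at $1$ with negative slope, and tends to infinity as $x\to1$. Its numerator is strictly convex and its denominator is linear, so it has a unique minimizer $x_c$. Therefore $m_*\to-x_c$ as $f\downarrow f_c$, while $m_*$ tends to the positive solution $m_+>x_c$ as $f\uparrow f_c$.

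Let $U_-$ and $U_+$ be the corresponding limits of $U$. Then $U_+>|U_-|$ for $g<1$. We have $U_+>3V$ at $g=0$ and $U_+<3V$ at $g=1$. Let $g_1$ be the first point with $U_+=3V$. For $g$ slightly below $g_1$ we get $U_+>3V>|U_-|$. Finally $|U_-|\in\{0,V\}$ holds for at most two values of $g\in(0,1)$, which we avoid.
\end{proof}

\begin{remark}
For small $g$ the same computation gives a different transition. Just below $f_c$, both players instruct both executives to cooperate. Just above $f_c$ we have $U<-3V$, and both players instruct both executives to defect. The market reverses these instructions, so some cooperation survives, at a strictly smaller payoff.
\end{remark}

\section{Open Questions}

\begin{question}
Which vectors maximize $\FF$ on high-dimensional tori when \eqref{star} fails? Theorem \ref{main} still applies there, but we do not claim that the maximizers are close to constant.
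\end{question}

\begin{question}
Corollary \ref{gap} uses expansion. Is there a first order transition on a lattice of large fixed dimension, and does the spontaneous magnetization vanish there exactly?
\end{question}

\begin{question}
What replaces the loop term $R$ if the agents form dense clusters, so that $\|J\|_4^4$ is comparable to $S$?
\end{question}

\begin{thebibliography}{99}
\bibitem{Augeri} F. Augeri, A transportation approach to the mean-field approximation, Probab. Theory Related Fields 180 (2021).
\bibitem{Austin} T. Austin, The structure of low-complexity Gibbs measures on product spaces, Ann. Probab. 47 (2019).
\bibitem{BM} A. Basak, S. Mukherjee, Universality of the mean-field for the Potts model, Probab. Theory Related Fields 168 (2017).
\bibitem{Besag} J. Besag, Statistical analysis of non-lattice data, The Statistician 24 (1975).
\bibitem{BC} M. Biskup, L. Chayes, Rigorous analysis of discontinuous phase transitions via mean-field bounds, Comm. Math. Phys. 238 (2003).
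\bibitem{CD} S. Chatterjee, A. Dembo, Nonlinear large deviations, Adv. Math. 299 (2016).
\bibitem{Eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Related Fields 176 (2020).
\bibitem{Friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).
\bibitem{GRY} H. Gutfreund, J. D. Reger, A. P. Young, The nature of attractors in an asymmetric spin glass with deterministic dynamics, J. Phys. A 21 (1988).
\bibitem{JKM} V. Jain, F. Koehler, E. Mossel, The mean-field approximation: information inequalities, algorithms, and complexity, Proc. COLT (2018).
\bibitem{KS} H. Kesten, R. Schonmann, Behavior in large dimensions of the Potts and Heisenberg models, Rev. Math. Phys. 1 (1989).
\bibitem{KL} E. Kraus, S. Lentner, Nash equilibria and partition functions of games with many dependent players, arXiv:1504.03965 (2015).
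\bibitem{MTBD} S. Marcus, A. M. Turner, G. Bunin, B. Derrida, Fixed points of Boolean networks with sparse connections, arXiv:2603.01008 (2026).
\bibitem{Marton} K. Marton, A measure concentration inequality for contracting Markov chains, Geom. Funct. Anal. 6 (1996).
\bibitem{Plefka} T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, J. Phys. A 15 (1982).
\bibitem{Samson} P.-M. Samson, Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes, Ann. Probab. 28 (2000).
\bibitem{TE} F. Tanaka, S. F. Edwards, Analytic theory of the ground state properties of a spin glass I, J. Phys. F 10 (1980).
\bibitem{TAP} D. J. Thouless, P. W. Anderson, R. G. Palmer, Solution of `Solvable model of a spin glass', Phil. Mag. 35 (1977).
\end{thebibliography}

\end{document}
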